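# Selective prediction-set ensembles with optimal coverage rate inference for every learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective prediction-set (SPS) model either abstains or returns a prediction set. Before deploying one, we need a confidence interval for its coverage rate. Cross-validation gives shorter intervals than a hold-out sample, but the known guarantees for this gain require the learning algorithm to be well behaved. We remove that requirement by choosing the weights of the deployed ensemble. When subsample fits are weighted by a penalized convex criterion, the cross-validation error is asymptotically normal given an estimable variance, uniformly over all learning algorithms and all distributions. If each member is trained on a fraction $1-1/K-o(1)$ of the data, the resulting interval is shorter than the hold-out interval by a factor of at least $(1-1/K)^{-(K-1)/2}$ in worst-case expected length. No other ensemble and interval can improve this constant. For $K=2$, the binomial interval based on the entire sample is valid for every algorithm. The weighting is necessary: for ensembles with data-independent weights, no valid interval improves on the hold-out as the confidence level tends to one.

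## 1 Introduction

A clinical prediction model is easier to use safely if it can refer difficult patients to a clinician. Feng et al. (2023) formalized this with selective prediction-set (SPS) models, which either abstain or return a set of plausible outcomes. The main safety measure is the coverage rate among accepted patients. A black-box learning algorithm need not deliver its nominal rate, so the rate must be estimated, usually from the same limited data used for training.

A hold-out sample of size $n/K$ gives a valid confidence interval (CI) for any algorithm. Feng et al. proposed deploying a uniform mixture of the $K$ models from cross-validation (CV), and showed that its coverage rate can be estimated as precisely as if all $n$ observations had been held out. Their theorem assumes that the fitted models converge to a fixed limit. This can fail when the algorithm chooses among near-tied solutions or the dimension is large, and black-box tests of stability have little power (Kim and Barber, 2023).

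Other central limit theorems for CV also restrict the algorithm. They assume convergence (Dudoit and van der Laan, 2005; Fava, 2025), stability (Bayle et al., 2020; Austern and Zhou, 2025), weaker stability together with locality (Fava, 2026), or a specific estimator (Pintelas, 2026). Progressive validation (Blum et al., 1999) applies to any algorithm. However, if every model must be trained on $(1-1/K)n$ observations, it evaluates on only $n/K$.

For arbitrary algorithms, the sharpest results we know are those of Du et al. (2026), which refine Nachum et al. (2025). With many repetitions, the worst-case mean squared error of CV is
$$C_K=K(1-1/K)^{K-1}$$
times its naive value, compared with $K$ for the hold-out. They also show that this gain does not carry over to CIs. Inflating the standard error by the sharp factor undercovers at every level, and any inflation below $\sqrt K$ fails at high enough confidence. Their universally valid interval is longer than the hold-out interval.

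The proposal of Feng et al. suggests a way past this obstacle. The ensemble is the model being deployed, so its weights can be chosen to make inference possible. We obtain three results.

1. A penalized choice of weights yields a central limit theorem for CV with no condition on the algorithm or the distribution. The theorem covers any bounded evaluation metric.
2. The resulting CI has worst-case variance inflation $C_K$, and no ensemble and CI can do better.
3. With data-independent weights, the inflation of every valid CI is at least $K-o(1)$ as the confidence level tends to one.

| | $K=2$ | $K=3$ | $K=5$ | $K=10$ |
|---|---|---|---|---|
| Hold-out | 2.77 | 3.39 | 4.38 | 6.20 |
| Uniform ensemble (Du et al., 2026) | 3.34 | 4.09 | 5.28 | 7.47 |
| Weighted ensemble (worst-case expectation) | 1.96 | 2.26 | 2.80 | 3.86 |

**Table 1:** Asymptotic half-widths of 95% CIs that are valid for every algorithm, in units of the naive full-sample standard error.

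Several ingredients have precedents. Our criterion is a form of entropy-penalized aggregation (Koltchinskii, 2009). Strong convexity and bagging are known sources of stability (Bousquet and Elisseeff, 2002; Soloff et al., 2024), and Zhang et al. (2024) use exponential weights to obtain normality when selecting the smallest of several means. Our limit argument uses difference operators in the manner of Chatterjee (2008), and parallels the mixed normal limits of Nourdin and Nualart (2010). The new step is a stability property that can be imposed on every algorithm and that suffices for normality.

Section 2 sets out notation. Section 3 defines the ensemble, and Section 4 develops inference for its coverage rate. Section 5 gives the optimality results. All proofs are in the Appendix.

## 2 Background and notation: SPS ensembles

Observations $Z=(X,Y)$ are independent and identically distributed (iid) from a distribution $P$ on a standard Borel space. An SPS model accepts $x$ with probability $\psi(x)$ and then returns the set $h(x)$. Its *score* is
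$$f(z)=\big(\psi(x)\mathbf 1\{y\in h(x)\},\ \psi(x)\mathbf 1\{y\notin h(x)\}\big).$$
If $m=Pf$, the acceptance rate is $q=m_1+m_2$ and the coverage rate is $\theta=m_1/q$, with $0/0=0$. Each model also has a loss $\ell(z)\in[0,1]$ chosen by the user. This could be a bounded prediction loss combined with a cost of abstention, or simply zero.

An *ensemble* answers each query with a randomly drawn member, using weights that do not depend on the query. Its score and loss are the weighted averages of those of its members.

A *learner* $\mathcal A$ is any measurable map from a training set and a random seed to a model. Both $\mathcal A$ and $P$ may change arbitrarily with $n$, so our limits are uniform over them.

Fix an integer $K\ge2$ and write $p=1-1/K$, $\kappa=K-1$ and $[n]=\{1,\dots,n\}$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_P$ for the $L_2(P)$ norm. Theorems 1 and 2 use only that scores lie in the unit ball of $\mathbb R^d$ for a fixed $d$. They therefore apply equally to test error and to finitely many subgroup metrics.

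## 3 Penalized weighting for SPS ensembles

Set aside a pilot sample of size $n_0=o(n)$, with empirical distribution $P_0$. Let $Z_1,\dots,Z_n$ be the remaining observations. For each round $b=1,\dots,B$, independently:

1. Form $S_b\subseteq[n]$ by including each index independently with probability $p$.
2. Form $M$ independent subsamples of $S_b$, each by deleting every index independently with probability $\epsilon$. Run the learner on each, obtaining scores $f_{bj}$ and losses $\ell_{bj}$.
3. Choose the probability vector $w_b$ that minimizes
$$
\underbrace{P_0\Big(\sum_j w_j\ell_{bj}\Big)}_{\text{pilot loss}}
+\underbrace{\frac\epsilon2\,P_0\Big|\sum_j w_jf_{bj}\Big|^2}_{\text{curvature penalty}}
+\underbrace{\epsilon^6\sum_j w_j\log(Mw_j)}_{\text{entropy penalty}}. \tag{1}
$$
4. Put $f_b=\sum_jw_{bj}f_{bj}$. Let $\hat m_b$ be the average of $f_b(Z_i)$ over $i\notin S_b$, or zero if there is no such $i$.

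The deployed ensemble gives member $(b,j)$ weight $w_{bj}/B$. Its mean score and our estimate of it are
$$m=\frac1B\sum_bPf_b,\qquad \hat m=\frac1B\sum_b\hat m_b .$$
Throughout, the tuning sequences satisfy
$$
\epsilon\to0,\quad B\to\infty,\quad \epsilon^6\log\min(M,n)\to\infty,\quad \log M=o(\epsilon^2n_0),\quad \log(BM)=o(n). \tag{2}
$$
One choice is $\epsilon=(\log n)^{-1/7}$ and $B=M=n_0=\lceil\sqrt n\rceil$. The number of fits $BM$ may also grow arbitrarily slowly. By Hoeffding's inequality, every member is trained on $(p-o(1))n$ observations with probability tending to one.

The **pilot loss** prevents the weights from favoring poor fits. The **curvature penalty** makes the optimal mixture unique and insensitive to small changes in the criterion. The **entropy penalty** keeps the weights away from extremely rare fits. It is much weaker than the curvature penalty, so the weights can cheaply undo any moderate change in how often the learner returns each kind of model.

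**Example 1 (Near ties).** Suppose the learner returns whichever of two equally good fixed models looks better on its training set. With uniform weights, the share of each model depends on the same noise that drives the validation error, which destroys normality. Under (1), changing the shares costs only $O(\epsilon^6)$. The shares are then set by the first two terms, which do not involve that noise.

The next result shows that this mechanism works for every learner.

**Theorem 1.** *There is a sequence $\delta_n\to0$, depending only on the tuning sequences, with the following property. For every $\mathcal A$ and $P$ there are functions $g_S$, $S\subseteq[n]$, such that $g_S$ is a mixture of scores of models fitted to subsets of $S$, depends on the data only through $(Z_i)_{i\in S}$, and satisfies:*

*(a) $\mathrm E\|f_b-g_{S_b}\|_P^2\le\delta_n^2$.*

*(b) Fix any dataset and any $S$. If $R$ contains each index $k$ independently with probability $\rho_k\le n^{-1/2}$, then*
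$$\mathrm E_R\|g_S-g_{S\setminus R}\|_P^2\le\delta_n^2 .$$

*Moreover, if $L_w$ and $L_u$ are the population losses of the weighted ensemble and of the uniform ensemble of the same fits, then $\mathrm E(L_w-L_u)_+\le\delta_n$.*

Part (b) says that deleting about $\sqrt n$ observations has little effect, even when an adversary who sees the data chooses the deletion probabilities. It does not assert that $g_S$ converges. Dependence between splits can remain, and the variance estimator must account for it.

## 4 Statistical inference for the coverage rate

### 4.1 A central limit theorem for every learner

Define residuals and centered split indicators
$$r_{bi}=K\mathbf 1\{i\notin S_b\}\,\big(f_b(Z_i)-\hat m_b\big),\qquad \xi_{bi}=1-K\mathbf 1\{i\notin S_b\},$$
and let
$$
\hat\Sigma=\frac1{nB(B-1)}\sum_{b\ne c}\Big[\sum_i r_{bi}r_{ci}^\top+\sum_{i\ne j}\xi_{bj}\,\xi_{ci}\,r_{bi}r_{cj}^\top\Big]. \tag{3}
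$$
This requires no further fits. The second sum estimates the effect of training point $j$ on test point $i$, multiplied by the reverse effect. That form of the covariance goes back to Kumar et al. (2013), and Fava (2026) uses a related resampling estimator under a locality assumption.

**Theorem 2.** *Let $N$ be an independent standard normal vector, and let $\hat\Sigma_+$ be the positive part of $\hat\Sigma$. For every bounded Lipschitz function $\varphi$,*
$$
\sup_{\mathcal A,P}\Big|\mathrm E\,\varphi\big(\sqrt n(\hat m-m),\hat\Sigma,m\big)-\mathrm E\,\varphi\big(\hat\Sigma_+^{1/2}N,\hat\Sigma,m\big)\Big|\to0 .
$$

Both $\hat\Sigma$ and $m$ may remain random in the limit, for instance if the learner reacts to a rare observation. The error is normal conditionally on them, which is what studentization requires.

### 4.2 The confidence interval

Let $\hat q=\hat m_1+\hat m_2$ and $\hat\theta=\hat m_1/\hat q$, where subscripts now denote coordinates. Put $c_t=(1-t,-t)^\top$ and $\hat v=c_{\hat\theta}^\top\hat\Sigma c_{\hat\theta}$. Let $z_\beta$ be the $1-\beta/2$ standard normal quantile. For a variance floor $\omega>0$, define
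$$
I=\Big[\hat\theta\pm\frac{z_\beta}{\hat q}\sqrt{\frac{\max(\hat v,\omega)}n}\,\Big]\cap[0,1], \tag{4}
$$
with $I=[0,1]$ if $\hat q=0$.

**Theorem 3.** *Let $\theta$ be the coverage rate of the deployed ensemble.*

*(a) For every fixed $\omega>0$, and for every sequence $\omega_n\to0$ that decreases slowly enough,*
$$\limsup_{n}\ \sup_{\mathcal A,P}\ \Pr(\theta\notin I)\le\beta. \tag{5}$$
*The permitted rate depends only on $K$, $\beta$ and the tuning sequences. We use such a sequence from now on.*

*(b) If $\hat v$ is positive and bounded away from zero in probability, then $\Pr(\theta\in I)\to1-\beta$.*

*(c) We always have $\hat v\le(K-1)\hat q\hat\theta(1-\hat\theta)+o_p(1)$. For $K=2$, part (a) also holds with $\hat v$ replaced by $\hat q\hat\theta(1-\hat\theta)$.*

*(d) Suppose $P$ is fixed and a single fit satisfies $\mathrm E\|f_{11}-f_\infty\|_P^2=O(n^{-a})$ for some $a>0$ and a fixed $f_\infty$. Then the ensemble's score converges to $f_\infty$ and $\hat\Sigma\to_p\mathrm{Cov}_P(f_\infty)$.*

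By part (c), half of the data can be used for training at no asymptotic cost to inference. Apart from the floor, the interval
$$\hat\theta\pm z_\beta\sqrt{\hat\theta(1-\hat\theta)/(n\hat q)}$$
is then valid for every learner. By part (d), for any $K$ we recover the variance of Feng et al. when the learner converges at a polynomial rate.

## 5 Optimal interval length

### 5.1 The minimax constant

We compare (4) with a large class of competitors. A *procedure* sees the sample and a complete description of the learner, and may use unlimited computation. It returns an interval and an ensemble of fits to subsets of the sample. The subsets and weights may depend on the data.

We require only that, with probability tending to one uniformly, each subset has at least $t_n$ observations, where $t_n/n\to p$. A procedure is *valid* if it satisfies (5) for its own ensemble.

Fix $q_0\in(0,1]$ and $\theta_0\in(0,1)$. Let $\mathcal C_\iota$ be the set of pairs $(\mathcal A,P)$ for which every fitted model satisfies $|Pf-q_0(\theta_0,1-\theta_0)|\le\iota$ almost surely. The *inflation factor* of a procedure is
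$$
\mathcal I(q_0,\theta_0)=\lim_{\iota\downarrow0}\ \limsup_n\ \sup_{\mathcal C_\iota}\ \frac{n\,(\mathrm E|I|)^2}{4z_\beta^2\,\theta_0(1-\theta_0)/q_0},
$$
where $|I|$ is the length of the interval. A fresh test sample of size $n$ would give $1$, and the hold-out gives $K$.

**Theorem 4.** *Fix $\beta\in(0,1)$.*

*(a) The weighted ensemble with interval (4) has $\mathcal I(q_0,\theta_0)\le C_K$ for all $q_0$ and $\theta_0$.*

*(b) Every valid procedure satisfies*
$$
\mathcal I(q_0,\theta_0)\ge C_K\,\frac{q_0}{-\log(1-q_0)}\quad(q_0<1),\qquad
\mathcal I(1,\theta_0)\ge C_K\,\frac{\theta_0\log(1/\theta_0)}{1-\theta_0}.
$$

*Consequently, for every $\theta_0$, the minimum of $\sup_{q_0}\mathcal I(q_0,\theta_0)$ over valid procedures equals $C_K$.*

The bounds meet as $q_0\to0$. They are also close without abstention: at 90% coverage, they differ by less than 3% in length.

### 5.2 Data-independent weights are not enough

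Call a procedure *nonadaptive* if its subsets and weights are chosen independently of the data. This includes the ensemble of Feng et al. and its repeated-CV versions. The interval may still be any function of the data and the learner.

**Theorem 5.** *For every $K'<K$ there is $\beta_0>0$ such that, for all $\beta<\beta_0$, every valid nonadaptive procedure has $\mathcal I(1,\theta_0)\ge K'$.*

Du et al. (2026) established such a barrier for intervals that rescale the naive standard error. Theorem 5 shows that it holds for all intervals. Since $C_K\le K/2$, the ensemble itself must change in order to attain the bound of Theorem 4 at high confidence.

## 6 Discussion

Treating the ensemble weights as a design variable removes the need for assumptions on the learner. The resulting CI is asymptotically exact outside degenerate cases and has minimax-optimal expected length. In the worst case, each held-out observation counts $K/C_K$ times, a factor that rises from $2$ to $e$ as $K$ grows.

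The results are asymptotic, with $K$ fixed. Our error bounds decay only logarithmically, and the powers of $\epsilon$ in (1) were chosen for the proof. We have not studied finite-sample tuning. The interval concerns the marginal coverage rate of the weighted ensemble, and gives no guarantee for conditional coverage or for a model refitted to all the data. For $K\ge3$, the optimal constant at each fixed pair $(q_0,\theta_0)$ remains open.

## Appendix A: Penalized weighting for SPS ensembles

**Proof for Theorem 1.** Write $\eta=\epsilon^{-6}$, and assume $\epsilon<1$ and $n\ge4$. Norms and inner products in this proof are those of $\mathcal H=L_2(P;\mathbb R^d)$.

*Step 1: the population criterion.* A *fit* is a training subset together with a seed. It has a score $f\in\mathcal H$ and a population loss $L=P\ell\in[0,1]$. For probability measures $\mu,\nu$ on fits, let
$$J_\mu(\nu)=\int L\,d\nu+\frac\epsilon2\Big\|\int f\,d\nu\Big\|^2+\eta^{-1}\mathrm{KL}(\nu\|\mu).$$
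For $g\in\mathcal H$, put $\Lambda_g=\exp\{-\eta(L+\epsilon\langle g,f\rangle)\}$. The function
$$\Omega_\mu(g)=\tfrac12\|g\|^2+(\epsilon\eta)^{-1}\log\int\Lambda_g\,d\mu$$
is $1$-strongly convex, with gradient $\int(g-f)\Lambda_g\,d\mu\big/\int\Lambda_g\,d\mu$.

Let $g(\mu)$ be its minimizer, and define $d\nu_\mu\propto\Lambda_{g(\mu)}d\mu$. Then $g(\mu)=\int f\,d\nu_\mu$. Hence $\|g(\mu)\|\le1$ and $e^{-2\eta}\le\Lambda_{g(\mu)}\le e^\eta$. Substituting $\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu\|\nu_\mu)+\int\log(d\nu_\mu/d\mu)\,d\nu$ gives
$$
J_\mu(\nu)-J_\mu(\nu_\mu)=\frac\epsilon2\Big\|\int f\,d\nu-g(\mu)\Big\|^2+\eta^{-1}\mathrm{KL}(\nu\|\nu_\mu). \tag{6}
$$
In particular $J_\mu(\nu_\mu)\le J_\mu(\mu)\le2$. We therefore have
$$\mathrm{KL}(\nu_\mu\|\mu)\le2\eta,\qquad d\nu_\mu/d\mu\le e^{3\eta}. \tag{7}$$

Suppose a random probability measure $\mu'$ satisfies $\mathrm E\|\int F\,d(\mu'-\mu)\|^2\le v$ for every fixed $\mathcal H$-valued $F$ with $\|F\|\le1$. With $g=g(\mu)$, strong convexity gives
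$$\|g(\mu')-g\|\le\|\nabla\Omega_{\mu'}(g)\|\le e^{2\eta}\Big\|\int(g-f)\Lambda_g\,d(\mu'-\mu)\Big\|.$$
Therefore
$$\mathrm E\|g(\mu')-g(\mu)\|^2\le4e^{6\eta}v. \tag{8}$$

Let $\mu_S$ be the law of a fit whose subset is obtained by deleting each index of $S$ with probability $\epsilon$. Define $g_S=g(\mu_S)$, interpreted pointwise as the mixture $\int f\,d\nu_{\mu_S}$.

*Step 2: part (a) and the loss bound.* Let $\hat\mu$ be the empirical measure of the $M$ fits in round $b$. Given the data and $S_b$, inequality (8) applies to $\hat\mu$ and $\mu_{S_b}$ with $v=1/M$.

Let $\gamma$ be the largest of the quantities $|(P_0-P)\ell_{bj}|$ and $|(P_0-P)f_{bj}^\top f_{bk}|$. The pilot sample is independent of the fits, so Hoeffding's inequality gives $\mathrm E\gamma\le C\sqrt{\log(2M)/n_0}$.

Criterion (1) differs from $J_{\hat\mu}$ by at most $2\gamma$, uniformly in the weights. By (6), $\|f_b-g(\hat\mu)\|^2\le8\gamma/\epsilon$. Hence
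$$\mathrm E\|f_b-g_{S_b}\|^2\le 8e^{6\eta}/M+16\,\mathrm E\gamma/\epsilon,$$
which tends to zero by (2).

Comparing (1) at $w_b$ and at uniform weights shows that the population loss of round $b$ exceeds its uniform counterpart by at most $\epsilon/2+2\gamma$. Averaging over rounds gives the loss bound.

*Step 3: the randomness of $R$.* Fix the data, $S$ and $\rho$. Let $\tilde\mu=\mathrm E_R\,\mu_{S\setminus R}$. Under $\tilde\mu$, the training subset $S'$ contains each $k\in S$ independently with probability $\pi_k=(1-\epsilon)(1-\rho_k)$.

We use the tensorization argument for maximal correlation (Witsenhausen, 1975). Let $\chi_k$ be the standardized indicator of $k\in S'$. The variables $\mathrm E(\chi_k\mid R)$ are independent and centered, with variances
$$\frac{(1-\epsilon)\rho_k}{1-\pi_k}\le\min\Big(1,\frac1{\epsilon\sqrt n}\Big).$$
Average a given $F$ over the seed and expand it in the orthonormal products of the $\chi_k$. This shows that $\int F\,d\mu_{S\setminus R}=\mathrm E(F\mid R)$ has variance at most $1/(\epsilon\sqrt n)$. By (8),
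$$\mathrm E_R\|g_{S\setminus R}-g(\tilde\mu)\|^2\le\frac{4e^{6\eta}}{\epsilon\sqrt n}. \tag{9}$$

*Step 4: the systematic effect of $R$.* Write $\mu=\mu_S$ and $\lambda=\log(d\tilde\mu/d\mu)$. Up to an additive constant, $\lambda=\sum_{k\in S}\lambda_k\mathbf 1\{k\notin S'\}$, where
$$0\le\lambda_k=\log\Big(1+\frac{\rho_k}{\epsilon(1-\rho_k)}\Big)\le\frac{2\rho_k}\epsilon .$$
Since $\sum_k\rho_k^2\le1$, we have $\int\lambda\,d(\tilde\mu-\mu)\le2/\epsilon$. By Hoeffding's lemma, $\lambda$ is sub-Gaussian with variance proxy $\epsilon^{-2}$ under both $\mu$ and $\tilde\mu$.

The transportation lemma (Boucheron et al., 2013, Lemma 4.18) states that a variable with variance proxy $v$ under $\mu$ satisfies $|\int\lambda\,d(\nu-\mu)|\le\sqrt{2v\,\mathrm{KL}(\nu\|\mu)}$. Applying it under both measures and using (7) gives
$$\int\lambda\,d(\nu_{\tilde\mu}-\nu_\mu)\le\frac{4\sqrt\eta+2}{\epsilon}\le\frac{6\sqrt\eta}\epsilon .$$
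Now $J_\mu(\nu)-J_{\tilde\mu}(\nu)=\eta^{-1}\int\lambda\,d\nu$. Adding (6) for $(\mu,\nu_{\tilde\mu})$ and for $(\tilde\mu,\nu_\mu)$ yields
$$\epsilon\,\|g(\mu)-g(\tilde\mu)\|^2\le\eta^{-1}\int\lambda\,d(\nu_{\tilde\mu}-\nu_\mu)\le6\epsilon^2 .$$
Together with (9), this bounds the expectation in (b) by $12\epsilon+8e^{6\eta}/(\epsilon\sqrt n)$. That tends to zero because $\eta=o(\log n)$. ∎

## Appendix B: Statistical inference for the coverage rate

### B.1 Expansion over random splits

Let $\mathrm E_S$ denote expectation over a split $S$ drawn as in Section 3, with the data fixed. The variables $\xi_k=1-K\mathbf 1\{k\notin S\}$ are independent, with mean zero and variance $\kappa\ge1$. Write $\xi_J=\prod_{k\in J}\xi_k$.

For a function $h_S$ with values in a Hilbert space, put $\hat h(J)=\mathrm E_S[h_S\xi_J]$. Then
$$h_S=\sum_J\kappa^{-|J|}\hat h(J)\xi_J,\qquad \mathrm E_S\|h_S\|^2=\sum_J\kappa^{-|J|}\|\hat h(J)\|^2. \tag{10}$$
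Constants $C$ below do not depend on $n$, $\mathcal A$ or $P$.

**Lemma 1.** *Suppose $\|h_S\|\le1$ and $\mathrm E_R\|h_S-h_{S\setminus R}\|^2\le\delta^2$ for all $S$ and all $R$ as in Theorem 1(b), where $0<\delta\le1$. Then for every $a\in[-2,2]^n$,*
$$\sum_{|J|\le1}\Big\|\frac1{\sqrt n}\sum_{k\notin J}a_k\hat h(J\cup\{k\})\Big\|^2\le C(\delta+n^{-1}).$$

**Proof.** By separating signs and rescaling, assume $a\in[0,1]^n$. Let $t=\sqrt\delta$, $\rho_k=ta_k/\sqrt n$ and $h'_S=\mathrm E_Rh_{S\setminus R}$.

Averaging over $R$ replaces $\xi_k$ in (10) by $(1-\rho_k)\xi_k-\kappa\rho_k$. Thus $\hat h'(J)=G(J)\prod_{j\in J}(1-\rho_j)$, where
$$G(J)=\sum_{H\cap J=\emptyset}(-1)^{|H|}\rho_H\,\hat h(J\cup H),\qquad \rho_H=\prod_{k\in H}\rho_k .$$
Applying (10) to $h'-h$ and to $h'$ gives
$$\sum_{|J|\le1}\|G(J)-\hat h(J)\|^2\le C(\delta^2+t^2/n).$$

Let $G_2(J)$ be the part of $G(J)$ with $|H|\ge2$. For $|J|\le1$, Cauchy–Schwarz gives
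$$\|G_2(J)\|^2\le\Big(\sum_{|H|\ge2}(|H|+2)\kappa^{|H|+1}\rho_H^2\Big)\Big(\sum_{H\cap J=\emptyset}\frac{\|\hat h(J\cup H)\|^2}{(|H|+2)\kappa^{|H|+1}}\Big).$$
The first factor is at most $Ct^4$, because $\sum_{|H|=r}\rho_H^2\le t^{2r}/r!$. The second factors sum over $J$ to at most one, by (10) and because a set of size $s$ arises as $J\cup H$ in at most $s+1$ ways.

The part of $G(J)$ with $|H|=1$ is $-t$ times the vector in the lemma. The sum in the lemma is therefore at most $C(\delta^2+t^2/n+t^4)/t^2$. ∎

### B.2 The central limit theorem

**Proof for Theorem 2.** Fix an arbitrary sequence of pairs $(\mathcal A,P)$. We first analyze the functions $g_S$ from Theorem 1, averaged over all splits.

*Step 1: notation.* Let $\bar g_S=g_S-Pg_S$ and
$$u_{i,J}=\mathrm E_S\big[\bar g_{S\setminus\{i\}}(Z_i)\,\xi_J\big].$$
This vanishes if $i\in J$. We write $u_i$, $u_{i,j}$ and $u_{i,jk}$ when $J$ is $\emptyset$, $\{j\}$ and $\{j,k\}$. Three facts will be used repeatedly.

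- **(F1)** $|u_i|\le2$, and $\sum_{|J|\le2}|u_{i,J}|^2\le C$ by (10).
- **(F2)** $u_{i,J}$ has mean zero given all observations other than $Z_i$.
- **(F3)** For $k\notin J\cup\{i\}$, the difference $u_{i,J}-u_{i,J\cup\{k\}}=\mathrm E_S[\bar g_{S\setminus\{i,k\}}(Z_i)\xi_J]$ does not depend on $Z_k$.

For distinct $i,j\notin J$, applying (F2) and (F3) first to $Z_j$ and then to $Z_i$ gives
$$\mathrm E\,u_{i,J}u_{j,J}^\top=\mathrm E\,u_{i,J\cup\{j\}}u_{j,J\cup\{i\}}^\top. \tag{11}$$
Define
$$W=\frac1{\sqrt n}\sum_iu_i,\qquad \Sigma=\frac1n\Big(\sum_iu_iu_i^\top+\sum_{i\ne j}u_{i,j}u_{j,i}^\top\Big),\qquad m^\circ=\mathrm E_SPg_S .$$
Let $T=(\Sigma,m^\circ)$ and $V=(W,T)$. The matrix $\Sigma$ is symmetric, $T$ is bounded by (F1), and $\mathrm EWW^\top=\mathrm E\Sigma$ by (11).

*Step 2: removing one observation.* We define increments $\Delta_kV$ so that $V-\Delta_kV$ does not depend on $Z_k$. Put
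$$\Delta_kW=\frac1{\sqrt n}\Big(u_k+\sum_iu_{i,k}\Big),\qquad \Delta_km^\circ=\mathrm E_S[Pg_S\,\xi_k].$$
By (11) with $J=\{k\}$ and (F1), $\mathrm E\sum_k|\Delta_kW|^2\le C$. By (10), $\sum_k|\Delta_km^\circ|^2\le C$.

For $\Sigma$, let $U$ be the array with entries $u_{i,J}/\sqrt n$, indexed by $|J|\le1$ and $i\notin J$. Then $|U|\le C$ and $\Sigma=Q(U,U)$, where $Q$ is bilinear and $|Q(U,U')|\le|U||U'|$. Define two further arrays:

- $A_k$ has entries $u_{i,J\cup\{k\}}/\sqrt n$ where $k\notin J\cup\{i\}$, and zero elsewhere.
- $A_k'$ agrees with $U$ where $k\in J\cup\{i\}$, and is zero elsewhere.

By (F3), $U^{(k)}=U-A_k-A_k'$ does not depend on $Z_k$. Put $\Delta_k\Sigma=Q(U,U)-Q(U^{(k)},U^{(k)})$.

Each entry of $U$ appears in at most two of the $A'_k$. With (F1), this gives $\sum_k(|A_k|^2+|A_k'|^2)\le C$. Expanding $Q$ now yields
$$\mathrm E\sum_k|\Delta_kV|^2\le C \tag{12}$$
and, for all $a\in[-2,2]^n$,
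$$\Big|\frac1{\sqrt n}\sum_ka_k\Delta_k\Sigma\Big|\le C\Big|\frac1{\sqrt n}\sum_ka_kA_k\Big|+\frac C{\sqrt n}. \tag{13}$$

*Step 3: consequences of stability.* Fix a unit vector $e$. Let $a_k=e^\top u_k$ and $a_k^{(i)}=e^\top(u_k-u_{k,i})$ for $k\ne i$, with $a_i^{(i)}=0$. By (F3), the vector $a^{(i)}$ lies in $[-2,2]^n$ and does not depend on $Z_i$.

Condition on all observations except $Z_i$. The function $h_S=\bar g_{S\setminus\{i\}}\in\mathcal H$ satisfies the hypothesis of Lemma 1 by Theorem 1(b), and $u_{i,J}=\hat h(J)(Z_i)$. Integrating over $Z_i$ therefore gives
$$\mathrm E\sum_{|J|\le1}\Big|\frac1{\sqrt n}\sum_{k\notin J}a_k^{(i)}u_{i,J\cup\{k\}}\Big|^2\le C(\delta_n+n^{-1}). \tag{14}$$
With $a-a^{(i)}$ in place of $a^{(i)}$, Cauchy–Schwarz and (F1) bound the same expression by $Cn^{-1}\mathrm E\sum_k|u_{k,i}|^2$. The average of this bound over $i$ is at most $C/n$. Hence $\mathrm E|n^{-1/2}\sum_ka_kA_k|^2\to0$.

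Combining this with (13), and applying Lemma 1 to $h_S=Pg_S$ with the data fixed, we obtain
$$\mathrm E\Big|\frac1{\sqrt n}\sum_ka_k\Delta_kT\Big|\to0. \tag{15}$$
Finally, put $y_i=n^{-1/2}\sum_ka_k^{(i)}u_{i,k}$. It has mean zero given the observations other than $Z_i$, and $\max_i\mathrm E|y_i|^2\to0$ by (14). Direct substitution gives
$$\frac1{\sqrt n}\sum_ka_k\Delta_kW=\Sigma e+\frac1{\sqrt n}\sum_iy_i. \tag{16}$$

*Step 4: a conditional Stein identity.* Let $\phi(w,t)$ be bounded, with bounded first and second derivatives. By (F2), Taylor's theorem and (12),
$$
\begin{aligned}
\mathrm E[e^\top W\phi(V)]&=\frac1{\sqrt n}\sum_k\mathrm E\big[a_k\{\phi(V)-\phi(V-\Delta_kV)\}\big]\\
&=\mathrm E\Big[\nabla\phi(V)^\top\frac1{\sqrt n}\sum_ka_k\Delta_kV\Big]+O(n^{-1/2}).
\end{aligned}
$$
The $T$ coordinates contribute $o(1)$ by (15). Because each $y_i$ is centered in $Z_i$, the last term of (16) contributes
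$$\frac1{\sqrt n}\sum_i\mathrm E\big[y_i^\top\{\nabla_w\phi(V)-\nabla_w\phi(V-\Delta_iV)\}\big].$$
By Cauchy–Schwarz and (12), this is at most $C(\max_i\mathrm E|y_i|^2)^{1/2}=o(1)$ in absolute value. As $e$ was arbitrary,
$$\mathrm E[W\phi(V)]-\mathrm E[\Sigma\nabla_w\phi(V)]\to0 .$$

Since $T$ is bounded and $W$ is bounded in $L_2$, the sequence $V$ is tight, and every subsequential limit satisfies this identity exactly. Taking $\phi(w,t)=\exp(\mathrm is^\top w+\mathrm ir^\top t)$ for all $r$ shows that, in the limit,
$$\mathrm E\big[(W-\mathrm i\Sigma s)e^{\mathrm is^\top W}\mid T\big]=0 .$$
Almost surely this holds for all rational $s$, and then for all $s$ by continuity. The conditional characteristic function of $W$ thus solves $\nabla\chi(s)=-\Sigma s\,\chi(s)$ with $\chi(0)=1$. It follows that, in every subsequential limit, $\Sigma$ is positive semidefinite and
$$W\mid T\sim N(0,\Sigma). \tag{17}$$

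*Step 5: the computed estimator.* Let
$$E_S^\circ=\frac K{\sqrt n}\sum_{i\notin S}\bar g_S(Z_i),$$
so that $W=\mathrm E_SE_S^\circ$. Let $n_b=n-|S_b|$.

Given $S_b$, its observations, the pilot sample and the randomness of round $b$, the held-out observations are iid from $P$. When $n_b\ge1$, the conditional second moment of $\sqrt n(\hat m_b-Pf_b)-E^\circ_{S_b}$ is therefore at most
$$2n_b\Big(\frac{\sqrt n}{n_b}-\frac K{\sqrt n}\Big)^2+2K^2\|f_b-g_{S_b}\|_P^2 .$$
When $n_b=0$, it is at most $n$. Its expectation tends to zero by binomial concentration and Theorem 1(a).

Given the data, the $E^\circ_{S_b}$ are iid with mean $W$, and $\mathrm E|E_S^\circ|^2\le K$. Since $B\to\infty$,
$$\mathrm E|\sqrt n(\hat m-m)-W|^2\to0. \tag{18}$$
The same comparison gives $\mathrm E|m-m^\circ|^2\to0$.

*Step 6: the variance estimator.* The matrix $\hat\Sigma$ is the average over $b\ne c$ of
$$H_{bc}=\frac1n\sum_i(1-\xi_{bi}\xi_{ci})r_{bi}r_{ci}^\top+\Big(\frac1{\sqrt n}\sum_i\xi_{ci}r_{bi}\Big)\Big(\frac1{\sqrt n}\sum_j\xi_{bj}r_{cj}\Big)^\top .$$
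Define $H^\circ_{bc}$ in the same way from $r_{bi}^\circ=K\mathbf 1\{i\notin S_b\}\bar g_{S_b}(Z_i)$. Its mean given the data is $\Sigma$.

All residuals are bounded. Also $n^{-1}\sum_i\mathrm E|r_{bi}-r_{bi}^\circ|^2\to0$, by Theorem 1(a) and Step 5. The $\xi_{ci}$ are bounded, centered, mutually independent, and independent of the residuals of round $b$. Hence the sums in parentheses have bounded fourth moments, and replacing $r$ by $r^\circ$ changes them by $o(1)$ in $L_2$.

It follows that $\mathrm E|H_{bc}-H_{bc}^\circ|\to0$ and $\mathrm E|H_{bc}^\circ|^2\le C$. Given the data, the average of the $H^\circ_{bc}$ is a U-statistic in $B$ iid splits, so its mean squared distance from $\Sigma$ is $O(1/B)$. Thus
$$\mathrm E|\hat\Sigma-\Sigma|\to0. \tag{19}$$

By (17)–(19), the two vectors in the theorem have the same limit along every subsequence on which $V$ converges in distribution. The sequence of pairs $(\mathcal A,P)$ was arbitrary, so the convergence is uniform. ∎

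### B.3 Variance bounds and validity

For SPS scores, put $s_t=(1-t)^2m_1^\circ+t^2m_2^\circ$. Part (ii) below is the mean squared error bound of Du et al. (2026), which we prove for our splitting scheme.

**Lemma 2.** *Uniformly over $t\in[0,1]$:*

*(i) $c_t^\top\Sigma c_t\le\kappa s_t+o_p(1)$;*

*(ii) $\mathrm E\,c_t^\top\Sigma c_t\le C_K\,\mathrm Es_t+O(n^{-1/2})$.*

**Proof.** Let $\Gamma=\mathrm E_S\mathrm{Cov}_P(g_S)$. The two coordinates of $g_S$ lie in $[0,1]$, so $c_t^\top\Gamma c_t\le\mathrm E_SP(c_t^\top g_S)^2\le s_t$.

For (i), the inequality $2xy\le x^2+y^2$ and (10) give $c_t^\top\Sigma c_t\le\kappa\,c_t^\top\tilde\Gamma c_t$, where
$$\tilde\Gamma=\mathrm E_S\Big[\frac Kn\sum_{i\notin S}\bar g_S(Z_i)\bar g_S(Z_i)^\top\Big].$$
Jensen's inequality and independence of the held-out observations give $\mathrm E|\tilde\Gamma-\Gamma|^2=O(1/n)$.

For (ii), let $\Pi_J$ be the Hoeffding projection onto the component depending on exactly the observations in $J$. Each summand of $E_S^\circ$ depends on the observations in $S$ and on one further observation, in which it is centered. So $\Pi_JE_S^\circ=0$ unless $|J\setminus S|=1$.

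If $|J|=s$, that event has probability $sp^{s-1}/K$. This is largest at $s=K$, where it equals $C_K/K$. By Cauchy–Schwarz,
$$(\Pi_Jc_t^\top W)^2\le\frac{C_K}K\,\mathrm E_S(\Pi_Jc_t^\top E_S^\circ)^2 .$$
Take expectations and sum over $J$. The result follows from $\mathrm E(c_t^\top E_S^\circ)^2=K\,\mathrm E\,c_t^\top\Gamma c_t+O(n^{-1/2})$. ∎

**Proof for Theorem 3.** We have $c_\theta^\top m=0$ and $c_\theta^\top\hat m=\hat q(\hat\theta-\theta)$. Hence $\theta\notin I$ exactly when
$$|c_\theta^\top\sqrt n(\hat m-m)|>z_\beta\sqrt{\max(\hat v,\omega)}.$$

(a) Fix $\omega$ and pass to a subsequence with limit (17). Where the limiting acceptance rate is zero, Lemma 2(i) at $t=0$ and $t=1$ gives $\Sigma=0$. Then $W=0$, and this event contributes no noncoverage.

Elsewhere, $\hat\theta$ and $\theta$ have a common limit, and $\hat v$ converges to $v=c_\theta^\top\Sigma c_\theta$. Given $T$, the variable $c_\theta^\top W$ is $N(0,v)$. By the portmanteau theorem, the limiting noncoverage is at most $\beta$.

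For a vanishing floor, choose increasing $n_j$ such that the worst-case noncoverage with floor $1/j$ is at most $\beta+1/j$ for all $n\ge n_j$. Any sequence with $\omega_n\ge1/j$ for $n_j\le n<n_{j+1}$ then satisfies (5).

(b) In every subsequential limit, $v>0$ almost surely. The floor is inactive, and the studentized error converges to $N(0,1)$.

(c) Apply Lemma 2(i) at $t=\hat\theta$, using (19) and $\hat m-m^\circ\to_p0$. For $K=2$, every limit satisfies $v\le q\theta(1-\theta)$, so the proof of (a) applies to the binomial variance too.

(d) By (7) and Jensen's inequality,
$$\mathrm E\|g_S-f_\infty\|_P^2\le e^{3\eta}\,\mathrm E\|f_{11}-f_\infty\|_P^2\to0,$$
since $e^{3\eta}=n^{o(1)}$. With Theorem 1(a), this gives convergence of the ensemble's score. By (10), the array $U$ is within $o_p(1)$ of the array obtained from the constant family $g_S=f_\infty$. For that family, $\Sigma$ is an average of iid terms with mean $\mathrm{Cov}_P(f_\infty)$. Now apply (19). ∎

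## Appendix C: Optimal interval length

**Proof for Theorem 4(a).** Take any sequence in $\mathcal C_\iota$, with $\iota$ small. Constants may depend on $q_0$.

By (18), the event $|\hat m-m|>\iota$ has probability $O(1/n)$. Since $|I|\le1$, it contributes $o(1)$ to $\sqrt n\,\mathrm E|I|$. Outside this event,
$$\hat q\ge q_0-C\iota,\qquad |\hat v-c_{\theta_0}^\top\Sigma c_{\theta_0}|\le C\big(\iota+|\hat\Sigma-\Sigma|\big).$$
The negative part of $c_{\theta_0}^\top\Sigma c_{\theta_0}$ tends to zero in $L_1$, because $\Sigma$ is bounded and its limits are positive semidefinite. Also $s_{\theta_0}\le q_0\theta_0(1-\theta_0)+C\iota$. Jensen's inequality, (19) and Lemma 2(ii) give
$$\limsup_n\sqrt n\,\mathrm E|I|\le\frac{2z_\beta\sqrt{C_Kq_0\theta_0(1-\theta_0)+C\iota}}{q_0-C\iota}.$$
Let $\iota\downarrow0$. ∎

**Proof for Theorem 4(b).** As in the extremal examples of Du et al. (2026), the learner will react to groups of $K$ observations. We arrange that such groups carry all of the sample's information about the coverage rate.

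*Step 1: a prior on distributions.* First suppose $q_0<1$. Put
$$t=t_n,\quad N=n^4,\quad D=\binom t{K-1},\quad \lambda=-\log(1-q_0),\quad \pi=\lambda/D .$$
For small $\iota$, draw $\vartheta$ uniformly from $[\theta_0-\iota/2,\theta_0+\iota/2]$.

Independently label every $K$-subset $e\subset[N]$ as *absent*, *good* or *bad*, with probabilities $1-\pi$, $\pi\vartheta$ and $\pi(1-\vartheta)$. Encode the labels in $\mathbb Z_3$ and split them by additive secret sharing. That is, give each vertex of $e$ a share, drawn uniformly subject to the $K$ shares summing to the label. Any $K-1$ of these shares are uniform and independent of the label.

Given the shares, define $P$ as follows. The covariate consists of a uniform vertex $v\in[N]$, all shares held by $v$, and an independent variable $u$ uniform on $[0,1]$. The outcome is $Y=0$.

*Step 2: the learner.* If its training set contains at least $t$ distinct vertices, the learner keeps the set $\mathcal T$ of the $t$ smallest, with their shares. At a new vertex $v\notin\mathcal T$, it decodes the labels of the $D$ sets formed by $v$ and $K-1$ vertices of $\mathcal T$.

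It abstains if all these labels are absent, or if $v\in\mathcal T$. Otherwise it reads the first non-absent label in lexicographic order, and returns $\{0\}$ if that label is good and $\{1\}$ if it is bad.

With fewer than $t$ distinct vertices, the learner returns a default model. This accepts when $u\le q_0$ and covers when $u\le q_0\theta_0$. The description of the learner does not depend on $\vartheta$ or on the labels.

For fixed $\mathcal T$ and $\vartheta$, the results at distinct vertices outside $\mathcal T$ are independent under the prior. Let $q_n=1-(1-\pi)^D$, which tends to $q_0$. Apply Hoeffding's inequality and a union bound over at most $N^t$ sets. With probability at least $1-4N^te^{-cn^2}\to1$, for a constant $c>0$, every $\mathcal T$ satisfies
$$|Pf-q_n(\vartheta,1-\vartheta)|\le C/n .$$
Call this event $\mathcal G$. For large $n$, it implies $(\mathcal A,P)\in\mathcal C_\iota$.

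The $n$ sampled vertices are distinct with probability tending to one. Hence, with probability tending to one, the ensemble returned by the procedure has coverage rate $\vartheta+O(1/n)$, however its subsets and weights were chosen.

*Step 3: the posterior.* Given distinct vertices, the likelihood of $\vartheta$ involves only the labels of $K$-subsets contained in the sample. The non-absent labels are iid Bernoulli($\vartheta$) observations. Their number is binomial with mean
$$\binom nK\pi\sim\frac{n\lambda}{Kp^{K-1}}=\frac{n\lambda}{C_K}.$$
The posterior is thus a truncated beta distribution. A standardized beta distribution converges to the normal in total variation when both parameters diverge, and the truncation is negligible in probability. So the posterior is within $o_p(1)$ of a normal distribution with variance $C_K\vartheta(1-\vartheta)/(n\lambda)$.

Let $\sigma_\iota^2$ be the minimum of $C_K\vartheta(1-\vartheta)/\lambda$ over the prior's support, and let $\Phi$ be the standard normal distribution function. The interval $I$, enlarged by $O(1/n)$, has posterior probability at most $2\Phi(\sqrt n|I|/(2\sigma_\iota))-1+o_p(1)$. Validity, $\Pr(\mathcal G)\to1$ and concavity of $\Phi$ on $[0,\infty)$ give
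$$1-\beta-o(1)\le2\Phi\Big(\frac{\sqrt n\,\mathrm E[|I|\mathbf 1_{\mathcal G}]}{2\sigma_\iota}\Big)-1 .$$
Therefore $\liminf_n\sup_{\mathcal C_\iota}\sqrt n\,\mathrm E|I|\ge2z_\beta\sigma_\iota$. Letting $\iota\downarrow0$ proves the first bound.

*Step 4: no abstention.* For $q_0=1$, make each label bad with probability $\pi$ and absent otherwise. The non-default model always accepts, and misses exactly when it decodes a bad label. As in Step 2, with probability tending to one, all such fits have coverage rate $\vartheta+O(1/n)$, where now $\vartheta=(1-\pi)^D$.

Give $\pi$ the uniform prior on the interval where $|\vartheta-\theta_0|\le\iota/2$. The sample reveals $\binom nK$ Bernoulli($\pi$) labels, of which order $n$ are bad. The posterior of $\pi$ is again a truncated beta distribution. By the delta method, the posterior of $\vartheta$ is asymptotically normal with variance
$$\frac{D^2\vartheta^2\pi}{\binom nK}\sim\frac{C_K\,\vartheta^2\log(1/\vartheta)}n .$$
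The argument of Step 3 gives the second bound. The final claim of the theorem follows by letting $q_0\downarrow0$ in the first bound. ∎

**Proof for Theorem 5.** We adapt the many-options idea of Du et al. (2026) so that it applies to arbitrary intervals. Fix $\gamma\in(0,1/2)$ and put
$$y=\sqrt{2(1-\gamma)K\log(1/\beta)},\qquad N=\big\lceil\exp(py^2/2-2y^{3/2})\big\rceil,\qquad \sigma^2=\theta_0(1-\theta_0).$$
We let $n\to\infty$ first and $\beta\to0$ afterwards.

Let $Y=0$, and let $X$ consist of $N$ independent bits with means $\theta_0+\sigma h_j/\sqrt n$, where $|h_j|\le y$. Model $j$ always accepts, and covers exactly when bit $j$ equals one. The learner returns the model whose training coverage is closest to $\theta_0$. For each $\iota$, these pairs belong to $\mathcal C_\iota$ for large $n$.

Rescale all coverage rates and intervals by $x\mapsto\sqrt n(x-\theta_0)/\sigma$. Let $G_j$ be the rescaled full-sample mean of bit $j$. Let $Q_j^a$ be the law of the data and the procedure's randomness when $h_j=a$ and the other $h_l$ are independent and uniform on $\{-y,y\}$.

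Let $E_j$ be the event that $|G_j|\le\sqrt y$ and that the ensemble gives model $j$ weight at least $1-\gamma$. These events are disjoint.

On a fixed training set of size at least $t_n$, each rescaled mean is asymptotically normal with mean $h_l$ and variance at most $1/p+o(1)$. Under $Q_j^0$, the limiting probability that the learner does not return model $j$ is therefore at most
$$2\Phi(-\sqrt{py})+N\exp\{-p(y-\sqrt y)^2/2\},$$
which vanishes as $\beta\to0$. The subsets and weights are independent of the data, so Markov's inequality gives $\min_jQ_j^0(E_j)\to1$.

Let $F_j\subseteq E_j$ be the event that, in addition, the rescaled interval is shorter than $2(1-2\gamma)y$. If $h_j=\pm y$, then on $E_j$ the rescaled coverage rate lies in $\pm[(1-2\gamma)y,\,y]$. On $F_j$, the interval misses at least one of these two ranges entirely.

On $E_j$, expansion of the binomial likelihood gives, for large $n$,
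$$\log\frac{dQ_j^{\pm y}}{dQ_j^0}=\pm yG_j-\frac{y^2}2+o(1)\ge-\frac{y^2}2-y^{3/2}-1 .$$
Apply validity under the prior in which all $h_l$ are independent and uniform on $\{-y,y\}$. Since the $E_j$ are disjoint,
$$\beta+o(1)\ge\frac12e^{-y^2/2-y^{3/2}-1}\sum_jQ_j^0(F_j).$$
By the choices of $y$ and $N$,
$$\limsup_n\frac1N\sum_jQ_j^0(F_j)\le2e\,\beta^\gamma e^{3y^{3/2}},$$
which vanishes as $\beta\to0$.

For some distribution in $\mathcal C_\iota$, the expected rescaled length is therefore at least $2(1-2\gamma)y(1-o(1))$. Since $z_\beta^2\sim2\log(1/\beta)$,
$$\mathcal I(1,\theta_0)\ge(1-2\gamma)^2(1-\gamma)K-o(1),$$
where the error vanishes as $\beta\to0$ and does not depend on the procedure. Choosing $\gamma$ small completes the proof. ∎
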